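# A Short Proof of the Latency–Participation Trade-off in Federated Learning with DNN Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng et al. schedule the gateways of a federated learning network by means of virtual queues. Their main theorem is an $[\mathcal O(1/V),\mathcal O(\sqrt V)]$ trade-off between training latency and prescribed participation rates. Its proof, like the standard drift-plus-penalty proof, rests on the existence of a near-optimal stationary randomized policy. We give a proof that needs no such policy and no auxiliary lemma: it bounds a minimum by an average and telescopes a sum of squares. The latency bound is obtained as published. The published participation bound omits an expectation, uses an invalid lower bound on the delay, and loses a factor 2. We show that each of these slips makes it false, and we prove the corrected bound.

## I. Introduction

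Federated learning (FL) in an industrial network must share a few wireless channels among many devices. Always selecting the fastest devices shortens each round, but leaves the data of the others unused. Deng et al. [1] therefore give each gateway a target participation rate, and minimize latency over the channel assignment, the partition of the deep neural network (DNN), the transmit power and the computation frequency. The main guarantee for their dynamic device scheduling and resource allocation (DDSRA) algorithm is [1, Theorem 2]. It bounds the excess latency and the participation shortfall in terms of a control parameter $V$.

The proof in [1] follows Lyapunov optimization [2]. It first reduces arbitrary policies to stationary randomized ones, citing the key step, and then compares the algorithm with such a policy. The simplest version of this route that we know is Neely's [3, Sec. II]. It forms the convex set of achievable means, takes its closure, imports from [2] the identification of the optimum over that set, and passes to a limit of randomized decisions. The dual treatments in [4], [5] also rely on the stationary-policy theorem or the argument behind it.

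In online allocation, Li, Sun and Ye [6] and Balseiro, Lu and Mirrokni [7] compare with the optimum by weak duality instead. Their theorems concern packing constraints, for which doing nothing is strictly feasible. They handle the constraints by a second argument: a uniform bound on the dual prices in [6], and a stopping time with a mirror-descent regret bound in [7]. These theorems do not cover [1]. There the target rates typically add up to the number of channels, so no policy is strictly feasible.

This note makes the following contributions.

1. We prove the trade-off with neither the stationary-policy reduction nor a second argument for the constraints. The whole proof is Appendix B. Its weak-duality step is the one used in [6], [7], and the latency half alone is essentially their regret argument. Reading the queue bound off the same telescoped sum is as in [1], [2]. Neither ingredient is new. The simplification is that together they suffice.
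2. We correct the participation bound and give counterexamples to its printed form. For empty initial queues, we also recover the printed coefficient of $V$ at the cost of an additive term independent of $V$.
3. We derive the divergence bound that defines the target rates [1, Theorem 1] from one recursion instead of two. This is the recursion of Wang et al. [8] with the sampling error included.

Sections II–IV describe the model, the rates and the algorithm. Section V states the main theorem and discusses the corrections, and Section VI concludes. The proofs are in the appendices. The bounds on the training loss in [1, Theorems 3 and 4] are separate results and are not treated here.

## II. System Model

### A. System Overview

There are $M$ gateways and $J$ channels. The state $\omega(t)$ of round $t=0,1,\dots$ consists of the channel gains, interference levels and energy arrivals. The states are independent and identically distributed (IID), with an arbitrary law.

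A decision $X$ specifies the channel assignment, partition points, powers and frequencies. Let $\mathcal X(\omega)$ be the set of decisions allowed in state $\omega$, which is given by constraints C1–C10 in [1]. A decision yields a delay $\tau(\omega,X)\ge0$ and a selection vector $x(X)\in\{0,1\}^M$, where $x_m=1$ means that gateway $m$ participates. No other property of the delay or of C1–C10 is used. All functions are assumed measurable, $\|\cdot\|$ is the Euclidean norm, and vector inequalities are coordinatewise.

### B. Problem Formulation

Fix target rates $\Gamma\in[0,1]^M$. A policy is any random sequence $X'(s)\in\mathcal X(\omega(s))$, and it may depend on future states. Write $\tau'(s)$ and $x'(s)$ for its delays and selections. The scheduling problem is

$$
\begin{aligned}
\textbf{P0}:\quad \varphi^{\rm opt}=\inf\ &\liminf_{S\to\infty}\frac1S\sum_{s=0}^{S-1}\mathbb E\,\tau'(s)\\
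\text{s.t.}\ &\liminf_{S\to\infty}\frac1S\sum_{s=0}^{S-1}\mathbb E\,x'_m(s)\ge\Gamma_m\quad\text{for all }m.
\end{aligned}\tag{1}
$$

We assume that P0 is feasible and that $\varphi^{\rm opt}<\infty$.

In [1], P0 is displayed with a finite horizon and analyzed with long-run averages. Our bounds cover both readings. Repeating a feasible finite-horizon policy on consecutive blocks gives a policy feasible for (1) with the same average delay. The finite-horizon optimum is therefore at least $\varphi^{\rm opt}$, and our bounds remain true when $\varphi^{\rm opt}$ is increased.

## III. Device-Specific Participation Rate

This section explains the choice of $\Gamma$ in [1]. The main theorem does not depend on it.

Let $F_n$ be the loss of device $n$, and let $F$ be the global loss. In a given round, start from a common model $\tilde w_n^0=v^0$ and take $K$ steps of size $\beta>0$:

$$
\tilde w_n^{k+1}=\tilde w_n^k-\beta g_n^k,\qquad v^{k+1}=v^k-\beta\nabla F(v^k).
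$$

Here $g_n^k$ is the gradient at $\tilde w_n^k$ on a batch of $\tilde D_n$ points. Gateway $m$ forms the average $\hat w_m=\sum_{n\in\mathcal N_m}\alpha_n\tilde w_n^K$ over its set of devices $\mathcal N_m$, with weights $\alpha_n=\tilde D_n/\sum_{i\in\mathcal N_m}\tilde D_i$.

**Assumption 1.** The batch gradients satisfy
$$
\mathbb E\|g_n^k-\nabla F_n(\tilde w_n^k)\|\le\sigma_n/\sqrt{\tilde D_n}.\tag{2}
$$

**Assumption 2.** For all $w$, $\|\nabla F_n(w)-\nabla F(w)\|\le\delta_n$.

Inequality (2) is the form in which [1, Appendix A] uses its bounded-variance assumption. It holds for fresh uniform batches when a single-sample gradient has variance at most $\sigma_n^2$.

**Theorem 1.** *Under Assumptions 1 and 2, if each $\nabla F_n$ is $L_n$-Lipschitz with $L_n>0$, then*
$$
\mathbb E\|\hat w_m-v^K\|\le\Phi_m:=\sum_{n\in\mathcal N_m}\frac{\alpha_n}{L_n}\Big(\frac{\sigma_n}{\sqrt{\tilde D_n}}+\delta_n\Big)\big((1+\beta L_n)^K-1\big).\tag{3}
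$$

*Proof.* The argument is in Appendix A. ∎

The rates in [1] are $\Gamma_m=\min\{1,\ J\Phi_m^{-1}/\sum_i\Phi_i^{-1}\}$. They favor gateways whose models stay close to centralized training.

## IV. Dynamic Device Scheduling and Resource Allocation Algorithm

Fix $V>0$. For a vector $q\ge0$ and a state $\omega$, consider

$$
\textbf{P2}:\quad h(q,\omega)=\min_{X\in\mathcal X(\omega)}\big\{V\tau(\omega,X)+q\cdot(\Gamma-x(X))\big\}.\tag{4}
$$

This is problem P2 of [1] with the constant $q\cdot\Gamma$ added. As in [1, Theorem 2], we assume that it has a solution and is solved exactly.

In round $t$, the algorithm chooses a minimizer for $(q,\omega)=(Q(t),\omega(t))$. Let $\tau(t)$ and $x(t)$ be the resulting delay and selection. The virtual queues then become

$$
Q_m(t+1)=\max\{Q_m(t)+\Gamma_m-x_m(t),\,0\}.\tag{5}
$$

The initial vector $Q(0)\ge0$ has finite mean and is independent of the states. Ties may be broken in any way that does not use future states. Hence $Q(t)$ is independent of $\omega(t)$.

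## V. Performance Analysis

### A. Asymptotic Optimality of DDSRA

For a horizon $T\ge1$, put

$$
\Xi(t)=\tfrac12\|Q(t)\|^2,\qquad H=\tfrac12\sum_{m=1}^M(\Gamma_m+1),\qquad \varphi^*=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\tau(t).
$$

Let $\tau^{\min}$ be any number with $\tau^{\min}\le\mathbb E\min_{X\in\mathcal X(\omega)}\tau(\omega,X)$. Every lower bound on the delay of a round qualifies.

**Theorem 2.** *For every $V>0$ and $T\ge1$,*
$$
\varphi^*-\varphi^{\rm opt}\le\frac HV+\frac{\mathbb E\{\Xi(0)-\Xi(T)\}}{VT},\tag{6}
$$
*and for every gateway $m$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,x_m(t)\ge\Gamma_m-\sqrt{\frac{2\big(H+V(\varphi^{\rm opt}-\tau^{\min})\big)}{T}+\frac{\mathbb E\|Q(0)\|^2}{T^2}}.\tag{7}
$$

*Proof.* The argument is in Appendix B. ∎

Raising $V$ thus shrinks the latency gap like $1/V$, while the bound on the participation shortfall grows like $\sqrt V$. For fixed $V$ and square-integrable $Q(0)$, that bound tends to zero as $T\to\infty$.

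### B. Comparison with the Published Statement

Inequality (6) is the published one. Inequality (7) differs from the published one in three places.

*The expectation.* The proof in [1] takes expectations, but the statement leaves them out. The bound does not hold on every sample path, as the end of Appendix C shows.

*The value of $\tau^{\min}$.* The proof in [1] uses $\tau^{\min}$ as a lower bound on the expected delay. The formula printed for it divides the workload by the speed of the *slowest* processor, and is not such a bound. For example, take one device, one faster gateway and a constant channel, with ample energy and memory. Offloading brings $\varphi^{\rm opt}$ below the printed value, so the expression under the root is negative for large $V$.

*The factor 2.* It is lost in [1, Appendix C] when $\Xi=\frac12\sum_mQ_m^2$ is substituted into the summed drift. With that step corrected, the argument there gives exactly (7). No other argument can remove the factor either.

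**Proposition 1.** *Without the factor 2, inequality (7) fails for an instance with $M=2$, $J=1$, deterministic $Q(0)$, and $\tau^{\min}$ equal to the least possible delay.*

*Proof.* The instance is in Appendix C. ∎

The instance has nonzero initial queues, which [1, Theorem 2] allows. The pseudocode in [1] starts from empty queues, and in that case more can be said.

**Proposition 2.** *If $Q(0)=0$, then for every $m$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,x_m(t)\ge\Gamma_m-\sqrt{\frac{V(\varphi^{\rm opt}-\tau^{\min})}{T}}-\sqrt{\frac{2H}{T}}.\tag{8}
$$

*Proof.* The argument is in Appendix D. ∎

Neither proposition is used in the proof of Theorem 2.

## VI. Conclusion

Both sides of the latency–participation trade-off follow from one summed inequality. The proof needs no stationary policy, no convexity or compactness of the set of achievable means, no optimal multiplier and no strict feasibility.

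Two questions about constants remain. We do not know the least factor that can replace 2 in (7), although Proposition 1 shows that it exceeds 1. We also do not know whether the factor can be dropped entirely when $Q(0)=0$. Proposition 2 gives this only up to the additive term $\sqrt{2H/T}$.

## Appendix A: Proof of Theorem 1

Fix $n$. Let $e_k=\mathbb E\|\tilde w_n^k-v^k\|$ and $c=\sigma_n/\sqrt{\tilde D_n}+\delta_n$. The decomposition

$$
g_n^k-\nabla F(v^k)=\big[g_n^k-\nabla F_n(\tilde w_n^k)\big]+\big[\nabla F_n(\tilde w_n^k)-\nabla F_n(v^k)\big]+\big[\nabla F_n(v^k)-\nabla F(v^k)\big]
$$

gives $e_{k+1}\le(1+\beta L_n)e_k+\beta c$. Since $e_0=0$, summing the geometric series yields $e_K\le\frac{c}{L_n}((1+\beta L_n)^K-1)$. The triangle inequality with weights $\alpha_n$ gives (3). ∎

## Appendix B: Proof of Theorem 2

Fix a nonrandom $q\ge0$, and let $\psi(q)=\mathbb E\,h(q,\omega(0))$. Take any policy feasible for P0. Each of its decisions is a candidate in the minimum (4), and all states have the same law. Hence, for every $S$,

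$$
\psi(q)\le\frac VS\sum_{s=0}^{S-1}\mathbb E\,\tau'(s)+q\cdot\Big(\Gamma-\frac1S\sum_{s=0}^{S-1}\mathbb E\,x'(s)\Big).
$$

By feasibility, the last term has nonpositive upper limit. Taking the lower limit in $S$ and then the infimum over policies gives

$$
\psi(q)\le V\varphi^{\rm opt}\qquad\text{for all }q\ge0.\tag{9}
$$

Now square (5). Since $\max\{z,0\}^2\le z^2$ and $\|\Gamma-x(t)\|^2\le M\le2H$,

$$
V\tau(t)+\Xi(t+1)-\Xi(t)\le H+V\tau(t)+Q(t)\cdot(\Gamma-x(t))=H+h(Q(t),\omega(t)).
$$

Expectations of both sides exist, because $\tau(t)\ge0$ and the queues have finite means and bounded increments. By independence and (9), $\mathbb E\,h(Q(t),\omega(t))=\mathbb E\,\psi(Q(t))\le V\varphi^{\rm opt}$. Summing over $t<T$ gives

$$
VT\varphi^*+\mathbb E\{\Xi(T)-\Xi(0)\}\le T(H+V\varphi^{\rm opt}),\tag{10}
$$

which is (6).

For (7), we may assume $\mathbb E\|Q(0)\|^2<\infty$. By (5), $\Gamma_m-x_m(t)\le Q_m(t+1)-Q_m(t)$, so

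$$
\sum_{t=0}^{T-1}\big(\Gamma_m-\mathbb E\,x_m(t)\big)\le\mathbb E\,Q_m(T).\tag{11}
$$

By (10) and $\varphi^*\ge\tau^{\min}$,

$$
\big(\mathbb E\,Q_m(T)\big)^2\le2\,\mathbb E\,\Xi(T)\le2T\big(H+V(\varphi^{\rm opt}-\tau^{\min})\big)+\mathbb E\|Q(0)\|^2.
$$

Substituting into (11) and dividing by $T$ gives (7). ∎

## Appendix C: Proof of Proposition 1

Let $\Gamma=(\frac12,\frac12)$, so that $H=\frac32$. Exactly one gateway is selected in each round, and the energy and memory constraints never bind. Gateway 2 always has delay 1. Gateway 1 has delay 1 in *good* rounds, which occur with probability $\frac14$, and delay 2 in the other, *bad*, rounds. Take $\tau^{\min}=1$.

Selecting gateway 1 in every good round, and with probability $\frac13$ in bad rounds, meets both rates. Hence $\varphi^{\rm opt}\le\frac54$.

For a positive integer $a$, set
$$
Q(0)=(0,a),\qquad V=8a,\qquad T=31a.
$$
The algorithm selects gateway 1 only if $Q_1\ge Q_2$, and in a bad round only if $Q_1\ge Q_2+V$. It therefore selects gateway 2 in the first $a$ rounds, and $Q(a)=(a/2,a/2)$.

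The sum $Q_1+Q_2$ never decreases, so $Q_1\ge a/2\ge\frac12$ whenever gateway 1 is selected. Thus the truncation in (5) never changes $Q_1$, and

$$
Q_1(T)=\sum_{t=0}^{T-1}\big(\tfrac12-x_1(t)\big).
$$

Let $b(t)$ be the indicator that round $t$ is good. Put $W_t=\sum_{s=a}^{t-1}(\frac14-b(s))$ and $W=\max_{a\le t\le T}|W_t|$. Whenever $Q_1(t)<V$, we have $x_1(t)\le b(t)$, so the increment of $Q_1$ is at least $\frac14+(\frac14-b(t))$. There are two cases.

- If $Q_1(t)<V$ for all $a\le t<T$, then $Q_1(T)\ge a/2+30a/4+W_T=V+W_T$.
- Otherwise, let $r<T$ be the last time with $Q_1(r)\ge V$. Then $Q_1(T)\ge V-\frac12+W_T-W_{r+1}$.

In both cases $Q_1(T)\ge V-\frac12-2W$. Doob's inequality states that a square-integrable martingale satisfies $\mathbb E\max_tW_t^2\le4\,\mathbb E\,W_T^2$. Here $\mathbb E\,W_T^2=30a\cdot\frac3{16}$, so

$$
\mathbb E\,Q_1(T)\ge8a-\tfrac12-\sqrt{90a}.
$$

Without the factor 2, inequality (7) would give

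$$
\mathbb E\,Q_1(T)\le\sqrt{T(H+V/4)+a^2}=\sqrt{63a^2+46.5a}.
$$

At $a=10^5$, the lower bound exceeds $796{,}000$ and the upper bound is below $794{,}000$. This is a contradiction. ∎

To see that the expectation in (7) is also needed, change the probability of a good round to $\frac12$, so that $\varphi^{\rm opt}=\tau^{\min}=1$. Take $Q(0)=0$, $V=7$ and $T=14$. With probability $2^{-14}$ all rounds are bad, and then gateway 1 is never selected. The right side of (7), however, is $\frac12-\sqrt{3/14}>0$.

## Appendix D: Proof of Proposition 2

We compare the queues with a deterministic proximal-point sequence. Such comparisons are classical for monotone operators; see the survey [9].

The function $\psi$ of Appendix B is finite, concave and Lipschitz on $\{q\ge0\}$. Let $p_0=0$, let $p_{t+1}$ maximize $\psi(p)-\frac12\|p-p_t\|^2$ over $p\ge0$, and put $d_t=p_{t+1}-p_t$. Optimality of $p_{t+1}$ along the segment towards $q$, together with concavity, gives

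$$
\psi(q)-\psi(p_{t+1})\le d_t\cdot(q-p_{t+1})\qquad\text{for all }q\ge0.\tag{12}
$$

Taking $q=p_t$ shows that $\|d_t\|^2\le\psi(p_{t+1})-\psi(p_t)$. By the Cauchy–Schwarz inequality, (9) and $\psi(0)\ge V\tau^{\min}$,

$$
\|p_T\|^2\le T\sum_{t=0}^{T-1}\|d_t\|^2\le TV(\varphi^{\rm opt}-\tau^{\min}).
$$

Next, let $u=Q(t)-p_{t+1}$ and $y=\Gamma-x(t)$. The decision of round $t$ is a minimizer in (4) for $q=Q(t)$ and a candidate for $q=p_{t+1}$. Therefore
$$
u\cdot y\le h(Q(t),\omega(t))-h(p_{t+1},\omega(t)).
$$
Independence and (12) give $\mathbb E\{u\cdot y\}\le\mathbb E\{u\cdot d_t\}$. Truncation at zero does not increase the distance to $p_{t+1}\ge0$, and $u+d_t=Q(t)-p_t$. Hence

$$
\mathbb E\|Q(t+1)-p_{t+1}\|^2\le\mathbb E\|u+y\|^2\le\mathbb E\{\|u\|^2+2u\cdot d_t\}+2H\le\mathbb E\|Q(t)-p_t\|^2+2H.
$$

It follows that $\mathbb E\|Q(T)-p_T\|^2\le2HT$, and so $\mathbb E\,Q_m(T)\le\|p_T\|+\sqrt{2HT}$. Substituting into (11) proves (8). ∎
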